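\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\var}{\operatorname{Var}}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\scov}{\hat{\Sigma}}
\newcommand{\hparam}{\hat{\theta}}
\newcommand{\opt}{^{\star}}
\newcommand{\cp}{\stackrel{p}{\to}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{Federated Asymptotics without Matrix Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
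Cheng, Chadha, and Duchi computed the limiting bias and variance of
fine-tuned Federated Averaging in a high-dimensional linear model. We give a
short, elementary proof of their theorem. A second moment calculation and a
telescoping inequality show that the global model is consistent, and the
triangle inequality then reduces the theorem to a statement about one client.
We prove that statement as well, so the argument quotes no matrix
concentration inequality and no random matrix limit theorem. The same proof
covers their ridge-tuned, meta-learning, and proximal-regularized estimators.
It also needs less: with $m$ equally weighted clients in dimension $d$, their
polynomial growth condition on $m$ becomes $m/\log^2 d\to\infty$.
\end{abstract}

\section{Introduction}

Personalized federated learning concerns $m$ clients, each with its own risk
$L_i$ and too little data to minimize it alone. A common remedy has two
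stages. The clients first fit a single global model to an empirical version of
\[
  \sum_{j=1}^m p_j L_j(\theta), \qquad p_j\ge 0,\quad \sum_{j=1}^m p_j=1,
\]
and each client then adjusts this model on its own sample.

Cheng, Chadha, and Duchi~\cite{CCD} determined the exact asymptotic risk of
such procedures in overparameterized linear regression. Their main theorem
treats Federated Averaging~\cite{McMahan} followed by local fine-tuning. Three
companion theorems treat ridge fine-tuning, meta-learning~\cite{Fallah}, and
proximal regularization~\cite{Dinh}, and show that the last two gain nothing
over fine-tuning in the limit.

Their proof establishes operator norm convergence of the global Hessian and of
its inverse. It uses symmetrization, matrix moment inequalities~\cite{CGT}, a
vector Khintchine inequality, and perturbation theory. A five-step argument
then handles the bias, and a three-term expansion handles the variance. The
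limits themselves come from the random matrix results of Hastie et
al.~\cite{HMRT}.

The Hessian does not need to converge. At the common center of the clients'
parameters, the gradient of the global objective has size $\norm{p}_2$, so it
is enough that the smallest eigenvalue of the Hessian be much larger than
$\norm{p}_2$. A lower bound of order $1/\log d$ will do, and a bound this crude
takes only a few lines.

\medskip
\noindent\textbf{Contributions:}
\begin{enumerate}[leftmargin=*]
\item \textbf{A short reduction to one client}
  (Secs.~\ref{sec:lemmas} and~\ref{sec:main-proof}): Two brief lemmas and the
  triangle inequality replace everything in the original proof that precedes
  the appeal to~\cite{HMRT}. Bias and variance are treated together, and no
  cross terms appear.
\item \textbf{A direct computation of the limits} (Sec.~\ref{sec:local}): We
  also prove the single-client formulas that~\cite{CCD} quotes, for general
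  covariance, with or without a ridge penalty. The only outside tools are two
  scalar inequalities, those of Whittle and of Efron and Stein.
\item \textbf{One proof for four algorithms}
  (Secs.~\ref{sec:maml-proof} and~\ref{sec:prox-proof}): Meta-learning and
  proximal regularization each cost one further inequality in a real variable.
  We weaken the growth condition on the clients and drop several side
  conditions.
\end{enumerate}

\paragraph{Related Work.}
The model and the theorems are due to~\cite{CCD}, whose proof is the only one
we know. Schnoor, Tiomoko, and Jung~\cite{STJ} give a related large-dimensional
analysis, for Gaussian mixtures on a fixed network.

Our eigenvalue bound, Lemma~\ref{lem:eig}, is weaker than known ones. An
inequality of Maurer, recorded by Tropp~\cite[Fact~A.1]{Tropp}, gives a
constant lower bound through the matrix Laplace transform; see
also~\cite{Oliveira}. The interest of the lemma is its proof, which combines
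three existing ideas. Mean-square contraction of a random product is familiar
from the randomized Kaczmarz method~\cite{SV,HNTW}. The telescoping inequality
is the standard one for incremental proximal methods~\cite{Bertsekas}. For
projections, deducing a spectral gap of a sum from contraction of a product is
the converse of the detectability lemma~\cite{Gao,AAV}.

The single-client formulas are those of~\cite{HMRT}; see also~\cite{DW}. They
are usually derived by differentiating a deterministic equivalent for the
resolvent~\cite{RM} and then sending the penalty to zero. We use the classical
leave-one-out method~\cite{BS}, arranged so that it applies directly at zero
penalty. Non-asymptotic versions of the formulas appear in~\cite{HMRT,CM,MS}.

\section{The Linear Model}\label{sec:model}

We work in the model of~\cite{CCD}. Client $j\in[m]$ observes
\[
  y_j=X_j\theta_j\opt+\xi_j\in\R^{n_j},
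  \qquad \theta_j\opt=\theta_0\opt+\Delta_j\in\R^d .
\]
The rows of $X_j$ are i.i.d.\ with covariance $\Sigma_j$, and
$\scov_j=X_j^TX_j/n_j$. The entries of $\xi_j$ are i.i.d.\ with mean zero and
variance $\sigma_j^2$. The center $\theta_0\opt$ is fixed, $\E\Delta_j=0$, and
$\norm{\Delta_j}_2=r_j$. All the $X_j,\xi_j,\Delta_j$ are independent. The
constants $r_j$ and $\sigma_j$ are uniformly bounded (the bound on $\sigma_j$
is the $\sigma_{\max}$ of the proofs in~\cite{CCD}).

Write $\norm{u}_\Sigma^2=u^T\Sigma u$, and let $\E_\xi$ average over the noise
of all clients, with the designs and parameters held fixed. The risk of an
estimator $\hparam$ for client $i$ is $L_i=B_i+V_i$, where
\[
  B_i(\hparam|X)=\norm{\E_\xi\hparam-\theta_i\opt}_{\Sigma_i}^2,
  \qquad
  V_i(\hparam|X)=\E_\xi\norm{\hparam-\E_\xi\hparam}_{\Sigma_i}^2 .
\]
Throughout, $i$ is fixed and $m\to\infty$.

\begin{assumption}\label{ass:asym}
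We have $d\to\infty$ and $d/n_i\to\gamma_i\in(1,\infty)$, and
$\max_{j\le m}d/n_j$ stays bounded.
\end{assumption}

\begin{assumption}\label{ass:cov}
There are constants $q>2$, $\kappa_q$, and $M$ such that, for every $j$, each
row of $X_j$ equals $\Sigma_j^{1/2}z$, where
\begin{enumerate}[label=(\alph*),nosep]
\item the coordinates of $z$ are independent, with mean $0$, variance $1$, and
  $\E|z_l|^{2q}\le\kappa_q$;
\item $M^{-1}I\preceq\Sigma_j\preceq MI$;
\item the empirical eigenvalue distribution of $\Sigma_j$ has a weak limit
  $\nu_j$.
\end{enumerate}
\end{assumption}

\begin{assumption}\label{ass:growth}
The weights satisfy $\norm{p}_2\log d\to0$.
\end{assumption}

In place of Assumption~\ref{ass:growth}, \cite{CCD} requires
$(\log d)^{cq}\sum_jp_j^{q/2+1}n_j\to0$, with $c=2$ or $c=5$. That condition
implies ours, because Jensen's inequality gives
$\norm{p}_2^q=(\sum_jp_j\cdot p_j)^{q/2}\le\sum_jp_j^{q/2+1}$. For $p_j=1/m$,
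theirs reads $m\gg d^{2/q}\log^{2c}d$ and ours reads $m\gg\log^2d$.

\begin{definition}\label{def:limits}
For $\lambda\ge0$, define $\zeta>0$ and $\omega$ by
\begin{equation}\label{eqn:zeta}
  \frac{\lambda}{\zeta}+\gamma_i\int\frac{s}{s+\zeta}\,d\nu_i(s)=1,
  \qquad
  \omega=\gamma_i\int\frac{s^2}{(s+\zeta)^2}\,d\nu_i(s).
\end{equation}
The \emph{predicted bias and variance} are
\[
  \mathcal{B}_i(\lambda)=
  \frac{\zeta^2\,\Delta_i^T\Sigma_i(\Sigma_i+\zeta I)^{-2}\Delta_i}{1-\omega},
  \qquad
  \mathcal{V}_i(\lambda)=\frac{\sigma_i^2\,\omega}{1-\omega}.
\]
\end{definition}

The left side of the first equation in~\eqref{eqn:zeta} decreases strictly in
$\zeta$, from at least $\gamma_i>1$ to $0$. Hence $\zeta$ exists and is unique.
Comparing the two integrands gives $\omega<1$.

\section{Locally fine-tuning a global solution}

\subsection{Fine-tuned Federated Averaging (FTFA)}

FTFA computes the global least squares fit and moves it to the nearest point
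that interpolates the data of client $i$:
\[
  \hparam_0^{FA}=\argmin_\theta\sum_{j=1}^m\frac{p_j}{2n_j}
  \norm{X_j\theta-y_j}_2^2,
  \qquad
  \hparam_i^{FA}=\argmin_{\theta:\,X_i\theta=y_i}
  \norm{\theta-\hparam_0^{FA}}_2 .
\]
The proofs show that these estimators, and all later ones, are well defined
with probability tending to one. Here is the main theorem.

\begin{theorem}[{\cite[Theorem 1]{CCD}}]\label{thm:ftfa}
Under Assumptions~\ref{ass:asym}--\ref{ass:growth},
\begin{align*}
  B_i(\hparam_i^{FA}|X)
  &=\norm{(I-\scov_i^\dagger\scov_i)(\theta_0\opt-\theta_i\opt)}_{\Sigma_i}^2
    +o_P(1)=\mathcal{B}_i(0)+o_P(1),\\
  V_i(\hparam_i^{FA}|X)
  &=\frac{\sigma_i^2}{n_i}\tr(\scov_i^\dagger\Sigma_i)+o_P(1)
    =\mathcal{V}_i(0)+o_P(1).
\end{align*}
In particular, if $\Sigma_i=I$, then
\[
  B_i(\hparam_i^{FA}|X)\cp r_i^2\Big(1-\frac1{\gamma_i}\Big),
  \qquad
  V_i(\hparam_i^{FA}|X)\cp\frac{\sigma_i^2}{\gamma_i-1}.
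\]
\end{theorem}

The original statement also assumes a bound on $\E\scov_j^2$. This holds
automatically; see~\eqref{eqn:tau}.

\begin{remark}
Definition~\ref{def:limits} rewrites the implicit formulas that~\cite{CCD}
takes from~\cite{HMRT}. For $\lambda=0$, their parameter is
$c_0=1/(\gamma_i\zeta)$, and~\eqref{eqn:zeta} gives
\[
  \frac{\omega}{1-\omega}=\gamma_ic_0\,
  \frac{\int s^2(1+c_0\gamma_is)^{-2}\,d\nu_i}
       {\int s\,(1+c_0\gamma_is)^{-2}\,d\nu_i}.
\]
For $\lambda>0$, their quantity $1-\gamma+\gamma\lambda m_n(-\lambda)$
corresponds to $\lambda/\zeta$. The transcription in the appendix
of~\cite{CCD} has misprints. For example, it omits the squares on
$1+c_0\gamma s$, and so disagrees at $\Sigma_i=I$ with the closed forms in the
theorem. We prove the corrected formulas.
\end{remark}

\subsection{Ridge-tuned FedAvg (RTFA)}

For $\lambda>0$, RTFA uses a penalty in place of the constraint:
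\[
  \hparam_i^R(\lambda)=\argmin_\theta\ \frac1{2n_i}\norm{X_i\theta-y_i}_2^2
  +\frac\lambda2\norm{\theta-\hparam_0^{FA}}_2^2 .
\]

\begin{theorem}[{\cite[Theorem 2]{CCD}}]\label{thm:rtfa}
Under Assumptions~\ref{ass:asym}--\ref{ass:growth},
\begin{align*}
  B_i(\hparam_i^R(\lambda)|X)
  &=\lambda^2\norm{(\scov_i+\lambda I)^{-1}
    (\theta_0\opt-\theta_i\opt)}_{\Sigma_i}^2+o_P(1)
    =\mathcal{B}_i(\lambda)+o_P(1),\\
  V_i(\hparam_i^R(\lambda)|X)
  &=\frac{\sigma_i^2}{n_i}
    \tr\big(\Sigma_i\scov_i(\scov_i+\lambda I)^{-2}\big)+o_P(1)
    =\mathcal{V}_i(\lambda)+o_P(1).
\end{align*}
If $\Sigma_i=I$, then
\[
  \mathcal{B}_i(\lambda)=r_i^2\lambda^2m_i'(-\lambda),
  \qquad
  \mathcal{V}_i(\lambda)=\sigma_i^2\gamma_i
  \big(m_i(-\lambda)-\lambda m_i'(-\lambda)\big),
\]
where
$m_i(z)=\big(1-\gamma_i-z-\sqrt{(1-\gamma_i-z)^2-4\gamma_iz}\big)/(2\gamma_iz)$.
For $r_i,\sigma_i>0$, the sum of these two limits is smallest at
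$\lambda_i\opt=\sigma_i^2\gamma_i/r_i^2$, where it equals
$\sigma_i^2\gamma_im_i(-\lambda_i\opt)$.
\end{theorem}

\subsection{Comparison to Naive Estimators}

The baselines of~\cite{CCD} omit one of the two stages. Zero personalization
uses $\hparam_0^{FA}$ itself. Zero collaboration runs the second stage of FTFA
or RTFA with $0$ in place of $\hparam_0^{FA}$.

\begin{corollary}[\cite{CCD}]\label{cor:naive}
Let Assumptions~\ref{ass:asym}--\ref{ass:growth} hold and $\Sigma_i=I$. Then
$B_i(\hparam_0^{FA}|X)\cp r_i^2$ and $V_i(\hparam_0^{FA}|X)\cp0$. If
$\norm{\theta_i\opt}_2=\rho_i$ is constant, the zero collaboration estimators
have the limits in Theorems~\ref{thm:ftfa} and~\ref{thm:rtfa}, with $\rho_i$
in place of $r_i$.
\end{corollary}

\section{Meta learning and Proximal Regularized Algorithms}

\subsection{Model-Agnostic Meta-Learning}

MAML-FL~\cite{Fallah} scores a global model by its loss after one local
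gradient step of size $\alpha$:
\[
  \hparam_0^M=\argmin_\theta\sum_{j=1}^m\frac{p_j}{2n_j}
  \Big\lVert X_j\Big[\theta-\frac{\alpha}{n_j}X_j^T(X_j\theta-y_j)\Big]-y_j
  \Big\rVert_2^2 .
\]
Client $i$ returns $\hparam_i^M$, the solution of $X_i\theta=y_i$ nearest to
$\hparam_0^M$.

\begin{theorem}[{\cite[Theorem 3]{CCD}}]\label{thm:maml}
Let Assumptions~\ref{ass:asym}--\ref{ass:growth} hold. Suppose there are
constants $\lambda_0>0$ and $\tau_6$ with
$\E[\scov_j(I-\alpha\scov_j)^2]\succeq\lambda_0I$ and
$\E\scov_j^6\preceq\tau_6I$ for all $m$ and $j$. Then the conclusions of
Theorem~\ref{thm:ftfa} hold for $\hparam_i^M$.
\end{theorem}

\subsection{Proximal-Regularized Approach}

For $\lambda>0$, pFedMe~\cite{Dinh} fits all the models at once:
\[
  (\hparam_0^P,\dots,\hparam_m^P)=\argmin_{\theta_0,\dots,\theta_m}
  \sum_{j=1}^mp_j\Big(\frac1{2n_j}\norm{X_j\theta_j-y_j}_2^2
  +\frac\lambda2\norm{\theta_j-\theta_0}_2^2\Big).
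\]
Here the weights are positive, so that the objective involves every $\theta_j$.

\begin{theorem}[{\cite[Theorem 4]{CCD}}]\label{thm:prox}
Under Assumptions~\ref{ass:asym}--\ref{ass:growth}, the conclusions of
Theorem~\ref{thm:rtfa} hold for $\hparam_i^P$.
\end{theorem}

The original statement has additional moment and tail conditions on
$\lambda_{\max}(\scov_j)$. We use neither.

\section{Proofs}

\subsection{Additional Notation}

We write $\norm{\cdot}$ for the Euclidean and operator norms and
$\norm{\cdot}_F$ for the Frobenius norm. Constants $C$ do not depend on $m$.
Let $x$ be a row of $X_j$. Expanding the fourth power gives
$\E(u^Tx)^4\le K\norm{u}^4$ with $K=(3+\kappa_q^{2/q})M^2$. By Cauchy--Schwarz,
\begin{equation}\label{eqn:fourth}
  \E[(u^Tx)^2(v^Tx)^2]\le K\norm{u}^2\norm{v}^2 .
\end{equation}
Summing over $v$ in an orthonormal basis shows that, for a constant $\tau$,
\begin{equation}\label{eqn:tau}
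  \E\scov_j^2\preceq\Sigma_j^2+\frac1{n_j}\E[\norm{x}^2xx^T]
  \preceq\Big(M^2+\frac{Kd}{n_j}\Big)I\preceq\tau I .
\end{equation}

\subsection{Useful Lemmas}\label{sec:lemmas}

The idea of the first lemma is to take one proximal step for each client in
turn. On average these steps shrink every vector. But they can barely move a
vector on which the sum of the quadratic forms is small, so no such vector
exists.

\begin{lemma}\label{lem:eig}
Let $A_1,\dots,A_m$ be independent positive semidefinite $d\times d$ matrices
with $\E A_j\succeq aI$ and $\E A_j^2\preceq bI$, for constants $a,b>0$. Let
$H=\sum_jp_jA_j$. Under Assumption~\ref{ass:growth}, as $d\to\infty$,
\[
  \P\Big(\lambda_{\min}(H)\ge\frac{a}{4\log d}\Big)\to1 .
\]
\end{lemma}

\begin{proof}
Put $t=(2/a)\log d$, $U_j=tp_jA_j$, and $Q=(I+U_m)^{-1}\cdots(I+U_1)^{-1}$.
Since $(1+s)^{-2}\le1-s+s^2$ for $s\ge0$,
\[
  \E(I+U_j)^{-2}\preceq\exp(-atp_j+bt^2p_j^2)\,I .
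\]
Removing the independent factors of $Q$ one at a time gives
\[
  \E\norm{Q}_F^2\le d\exp(-at+bt^2\norm{p}^2)=(1+o(1))/d .
\]
Hence $\norm{Q}\le1/2$ with probability tending to one.

On this event, take any unit vector $u$, and set $u_0=u$ and
$u_j=(I+U_j)^{-1}u_{j-1}$. Then $u_{j-1}-u=(u_j-u)+U_ju_j$, so
\[
  \norm{u_j-u}^2-\norm{u_{j-1}-u}^2\le2(u-u_j)^TU_ju_j\le\tfrac12u^TU_ju .
\]
The second inequality is $(u-2u_j)^TU_j(u-2u_j)\ge0$. Summing over $j$ yields
$\tfrac14\le\norm{Qu-u}^2\le\tfrac t2u^THu$, as required.
\end{proof}

For a function $w\ge0$ on $[0,\infty)$, consider the global model
\begin{equation}\label{eqn:global}
  \hparam_0=\argmin_\theta\sum_{j=1}^m\frac{p_j}{2n_j}
  (X_j\theta-y_j)^T\,w(X_jX_j^T/n_j)\,(X_j\theta-y_j).
\end{equation}
Theorems~\ref{thm:ftfa} and~\ref{thm:rtfa} need only $w=1$.

\begin{lemma}\label{lem:global}
Let Assumptions~\ref{ass:asym} and~\ref{ass:growth} hold, and put
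$W_j=w(\scov_j)$. Suppose that, for constants $a,b>0$ and all $j$,
\begin{equation}\label{eqn:ab}
  \E[\scov_jW_j]\succeq aI,
  \qquad
  \E[(\scov_j+\scov_j^2)W_j^2]\preceq bI .
\end{equation}
Then $\hparam_0$ is unique with probability tending to one, and
$\delta^2:=\E_\xi\norm{\hparam_0-\theta_0\opt}^2\cp0$.
\end{lemma}

\begin{proof}
Let $A_j=\scov_jW_j$ and $H=\sum_jp_jA_j$. Because
$X_j^Tw(X_jX_j^T/n_j)=W_jX_j^T$, the normal equations are
\[
  H(\hparam_0-\theta_0\opt)=g,
  \qquad
  g=\sum_{j=1}^mp_j\Big(A_j\Delta_j+\frac1{n_j}W_jX_j^T\xi_j\Big).
\]
Given the designs, the $2m$ terms of $g$ are independent and centered. Thus
\[
  \E\norm{g}^2=\sum_{j=1}^mp_j^2\Big(\E\norm{A_j\Delta_j}^2
  +\frac{\sigma_j^2}{n_j}\tr\E[\scov_jW_j^2]\Big)
  \le b\sum_{j=1}^mp_j^2\Big(r_j^2+\frac{\sigma_j^2d}{n_j}\Big)
  \le C\norm{p}^2 .
\]
Lemma~\ref{lem:eig} and Markov's inequality now give
$\delta^2\le\lambda_{\min}(H)^{-2}\,\E_\xi\norm{g}^2
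=O_P(\norm{p}^2\log^2d)=o_P(1)$.
\end{proof}

\subsection{The limits for a single client}\label{sec:local}

This subsection proves the result that~\cite{CCD} quotes from~\cite{HMRT}. In
it and the next, we drop the index $i$ from
$X_i,\xi_i,\Delta_i,n_i,\Sigma_i,\scov_i,\gamma_i,r_i,\sigma_i$. For
$\lambda\ge0$, let
\[
  G=X^T(XX^T+n\lambda I)^\dagger,\qquad \Pi=I-GX .
\]
For $\lambda>0$, we have $\Pi=\lambda(\scov+\lambda I)^{-1}$ and
$G=\Pi X^T/(n\lambda)$. The matrices at $\lambda=0$, namely
$\Pi=I-\scov^\dagger\scov$ and $G=X^\dagger$, are the limits of these as
$\lambda\downarrow0$. In both cases $0\preceq\Pi\preceq I$, and
$\tr\Pi\ge d-n$ because $\Pi$ is the identity on $\ker X$.

\begin{lemma}\label{lem:local}
Under Assumptions~\ref{ass:asym} and~\ref{ass:cov}, $X$ has rank $n$ with
probability tending to one. Moreover, for each $\lambda\ge0$ and any uniformly
bounded random vector $u$ independent of $X$,
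\[
  \norm{\Pi u}_\Sigma^2
  =\frac{\zeta^2\,u^T\Sigma(\Sigma+\zeta I)^{-2}u}{1-\omega}+o_P(1),
  \qquad
  \tr(G^T\Sigma G)\cp\frac{\omega}{1-\omega}.
\]
\end{lemma}

We use two classical inequalities.
\begin{itemize}[leftmargin=*]
\item \emph{Whittle} (\cite{Whittle}; also \cite[Lemma~B.26]{BS}). For $z$ as in
  Assumption~\ref{ass:cov}(a) and a fixed matrix $A$,
  $\E|z^TAz-\tr A|^q\le C\norm{A}_F^q$, where $C$ depends only on $q$ and
  $\kappa_q$.
\item \emph{Efron--Stein} (\cite[Theorem~3.1]{BLM}). If $f,f_1,\dots,f_n$ are
  square integrable functions of independent $x_1,\dots,x_n$, and $f_k$ does not
  depend on $x_k$, then $\var f\le\sum_k\E(f-f_k)^2$.
\end{itemize}

\begin{proof}
Let $x_1,\dots,x_n$ be the rows of $X$, let $S=\Pi\Sigma\Pi$, and let $F$ stand
for either $\Pi$ or $S$. The subscript $-k$ means that row $k$ is set to zero,
and $-12$ means that rows $1$ and $2$ both are.

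Write $A\simeq A'$ if $u^T(A-A')v\cp0$ uniformly over deterministic unit
vectors $u,v$. This relation survives multiplication by bounded deterministic
matrices and by bounded random scalars. If $A$ and $A'$ are bounded in norm, it
implies $\tr(A-A')/n\cp0$, since the diagonal entries of $A-A'$ then tend to
zero uniformly in $L^1$.

\medskip\noindent\textbf{Step 1: removing a row.}
Put $\zeta_k=\lambda+x_k^T\Pi_{-k}x_k/n$. When $\zeta_k>0$, the
Sherman--Morrison formula (and continuity, if $\lambda=0$) gives
\begin{equation}\label{eqn:loo}
  \Pi=\Pi_{-k}-\frac{\Pi_{-k}x_kx_k^T\Pi_{-k}}{n\zeta_k},
  \qquad
  Ge_k=\frac{\Pi_{-k}x_k}{n\zeta_k}.
\end{equation}
We have $\zeta_k=0$ exactly when $\lambda=0$ and $x_k$ lies in the span of the
other rows, and then $\Pi=\Pi_{-k}$. In either case $F-F_{-k}$ has rank at most
two, so $|\tr(\Sigma F)-\tr(\Sigma F_{-k})|\le C$.

Whittle's inequality, applied given the other rows, shows that
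$|x_k^TF_{-k}x_k-\tr(\Sigma F_{-k})|>\epsilon n$ has probability
$O(n^{-q/2})$. Since $q>2$, a union bound gives
\begin{equation}\label{eqn:quad}
  \max_k\ \frac1n\big|x_k^TF_{-k}x_k-\tr(\Sigma F)\big|\cp0 .
\end{equation}
By Efron--Stein, $\var\tr(\Sigma\Pi)\le Cn$. Hence
$\max_k|\zeta_k-\bar\zeta|\cp0$, where $\bar\zeta=\lambda+\E\tr(\Sigma\Pi)/n$.
As $d-n\le\tr\Pi\le d$, the number $\bar\zeta$ stays away from $0$ and $\infty$.
So all $\zeta_k$ are positive with probability tending to one, and we may ignore
the complementary event. Taking $\lambda=0$ proves the claim about the rank.

\medskip\noindent\textbf{Step 2: a law of large numbers.}
We claim that, for random scalars with $|c|\le C$ and $\max_k|c_k-c|\cp0$,
\begin{equation}\label{eqn:lln}
  \frac1n\sum_{k=1}^nc_kF_{-k}x_kx_k^T\simeq cF\Sigma .
\end{equation}
Fix unit vectors $u,v$; every estimate below is uniform in them. Since
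$\E|u^TF_{-k}x_kx_k^Tv|\le C$, it suffices to treat $c_k=c=1$.

If a bounded vector $h$ depends only on $x_2,\dots,x_n$, then~\eqref{eqn:loo}
and $\norm{\Pi_{-1}x_1}^2\le n\zeta_1$ give
\[
  \norm{(\Pi-\Pi_{-1})h}^2\le\frac{(x_1^T\Pi_{-1}h)^2}{n\zeta_1}=O_P(1/n).
\]
Also $S-S_{-1}=(\Pi-\Pi_{-1})\Sigma\Pi_{-1}+\Pi\Sigma(\Pi-\Pi_{-1})$. Bounded
convergence therefore gives the first of the limits
\begin{equation}\label{eqn:stable}
  \E\norm{(F-F_{-1})u}^2\to0,
  \qquad
  \E\norm{(F_{-2}-F_{-12})u}^2\to0 .
\end{equation}
The second follows in the same way, because setting row $2$ to zero can only
increase $\zeta_1$.

Let $Y_k=u^TF_{-k}(x_kx_k^T-\Sigma)v$. By~\eqref{eqn:fourth}, $\E Y_k^2\le C$.
By~\eqref{eqn:fourth}, \eqref{eqn:stable}, and symmetry, replacing $F_{-k}$ with
$F_{-12}$ changes $Y_1$ and $Y_2$ by $o(1)$ in $L^2$. After this replacement
they are independent and centered given $x_3,\dots,x_n$. Thus $\E Y_1Y_2\to0$,
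and exchangeability gives $\E(n^{-1}\sum_kY_k)^2\to0$. Finally,
$n^{-1}\sum_kF_{-k}\Sigma\simeq F\Sigma$ by~\eqref{eqn:stable}. This
proves~\eqref{eqn:lln}.

\medskip\noindent\textbf{Step 3: solving for $\Pi$ and $S$.}
By~\eqref{eqn:loo} and~\eqref{eqn:lln},
\[
  I-\Pi=GX=\frac1n\sum_k\frac{\Pi_{-k}x_kx_k^T}{\zeta_k}
  \simeq\frac{\Pi\Sigma}{\bar\zeta},
  \qquad\text{so}\qquad
  \Pi\simeq\bar\zeta(\Sigma+\bar\zeta I)^{-1}.
\]
Substituting in the definition of $\bar\zeta$ gives
$1=\lambda/\bar\zeta+\tr(\Sigma(\Sigma+\bar\zeta I)^{-1})/n+o(1)$. Every limit
point of $\bar\zeta$ thus solves~\eqref{eqn:zeta}, and so $\bar\zeta\to\zeta$.

Next put $\psi_k=x_k^TS_{-k}x_k/(n\zeta_k^2)$ and
$\psi=\tr(\Sigma S)/(n\zeta^2)$. Then $\psi$ is bounded, and
$\max_k|\psi_k-\psi|\cp0$ by~\eqref{eqn:quad}. Using~\eqref{eqn:loo}
and~\eqref{eqn:lln} again,
\[
  \Pi\Sigma-S=\Pi\Sigma GX
  =\frac1n\sum_k\Big(\frac{S_{-k}}{\zeta_k}-\psi_k\Pi_{-k}\Big)x_kx_k^T
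  \simeq\frac{S\Sigma}{\zeta}-\psi\,\Pi\Sigma .
\]
Solving for $S$, we obtain
\begin{equation}\label{eqn:S}
  S\simeq(1+\psi)\,\zeta^2\,\Sigma(\Sigma+\zeta I)^{-2}.
\end{equation}
Multiplying by $\Sigma$ and taking traces gives $\psi=(1+\psi)\omega+o_P(1)$,
that is, $\psi\cp\omega/(1-\omega)$. The first formula of the lemma now follows
from~\eqref{eqn:S} by conditioning on $u$. The second holds because
$\tr(G^T\Sigma G)=n^{-1}\sum_k\psi_k$, by~\eqref{eqn:loo}.
\end{proof}

\subsection{Proof of Theorems~\ref{thm:ftfa} and~\ref{thm:rtfa}}
\label{sec:main-proof}

The global model $\hparam_0=\hparam_0^{FA}$ is~\eqref{eqn:global} with $w=1$.
By~\eqref{eqn:tau}, condition~\eqref{eqn:ab} holds with $a=1/M$ and $b=M+\tau$.
Lemma~\ref{lem:global} gives $\delta\cp0$, and we use nothing else about
$\hparam_0$.

\paragraph{Bias and variance.}
Both personalized models equal $\hparam_i=\hparam_0+G(y_i-X\hparam_0)$, with
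$\lambda=0$ for FTFA. Therefore
\[
  \hparam_i-\theta_i\opt=(G\xi-\Pi\Delta)+\Pi(\hparam_0-\theta_0\opt).
\]
As functions of this error vector $e$, both $\sqrt{B_i}$ and $\sqrt{V_i}$ are
seminorms bounded by $(M\,\E_\xi\norm{e}^2)^{1/2}$. The triangle inequality
gives
\[
  \Big|\sqrt{B_i}-\norm{\Pi\Delta}_\Sigma\Big|\le\sqrt M\,\delta,
  \qquad
  \Big|\sqrt{V_i}-\sigma\sqrt{\tr(G^T\Sigma G)}\Big|\le\sqrt M\,\delta,
\]
regardless of how $\hparam_0$ depends on the data of client $i$. The two
subtracted terms are $O_P(1)$ by Lemma~\ref{lem:local}. So we may square, and
the same lemma yields
\[
  B_i=\norm{\Pi\Delta}_\Sigma^2+o_P(1)=\mathcal{B}_i(\lambda)+o_P(1),
  \qquad
  V_i=\sigma^2\tr(\Sigma GG^T)+o_P(1)=\mathcal{V}_i(\lambda)+o_P(1).
\]
These are the stated expressions, since $nGG^T$ equals $\scov^\dagger$ for
$\lambda=0$ and $\scov(\scov+\lambda I)^{-2}$ for $\lambda>0$.

\paragraph{Identity covariance.}
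If $\Sigma=I$, put $T=(1+\zeta)^2-\gamma$. Definition~\ref{def:limits} becomes
\[
  \lambda=\zeta-\frac{\gamma\zeta}{1+\zeta},
  \qquad
  \mathcal{B}_i=\frac{r^2\zeta^2}{T},
  \qquad
  \mathcal{V}_i=\frac{\sigma^2\gamma}{T}.
\]
At $\lambda=0$ we have $\zeta=\gamma-1$ and $T=\gamma(\gamma-1)$. This completes
the proof of Theorem~\ref{thm:ftfa}.

For $\lambda>0$, the positive number $\mu=\zeta/(\lambda(1+\zeta))$ solves
$\gamma\lambda\mu^2+(1-\gamma+\lambda)\mu=1$, so $\mu=m_i(-\lambda)$.
Differentiating $\lambda m_i(-\lambda)=\zeta/(1+\zeta)$, with
$d\zeta/d\lambda=(1+\zeta)^2/T>0$, gives
\[
  m_i(-\lambda)-\lambda m_i'(-\lambda)=\frac1T,
  \qquad
  \lambda^2m_i'(-\lambda)=\frac{\zeta}{1+\zeta}-\frac\lambda T
  =\frac{\zeta^2}{T}.
\]
These identities give the closed forms of Theorem~\ref{thm:rtfa}. The derivative
of $\mathcal{B}_i+\mathcal{V}_i$ in $\zeta$ is
$2(1+\zeta)(r^2\lambda-\sigma^2\gamma)/T^2$, so the minimum is at
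$\lambda_i\opt$. There the two terms containing $m_i'$ cancel. \qed

\subsection{Proof of Theorem~\ref{thm:maml}}\label{sec:maml-proof}

The $j$th residual in the MAML-FL objective is
$(I-\alpha X_jX_j^T/n_j)(X_j\theta-y_j)$. Hence $\hparam_0^M$
is~\eqref{eqn:global} with $w(s)=(1-\alpha s)^2$. For $s\ge0$ we have
$(s+s^2)w(s)^2\le C(1+s^6)$, so~\eqref{eqn:ab} holds with $a=\lambda_0$ and
$b=C(1+\tau_6)$. Thus $\delta\cp0$, and Section~\ref{sec:main-proof} applies
with $\lambda=0$. \qed

\subsection{Proof of Theorem~\ref{thm:prox}}\label{sec:prox-proof}

For fixed $\theta_0$, the best $\theta_j$ is the ridge fine-tuning of
$\theta_0$. Its cost is given by the identity
\[
  \min_h\big\{\norm{e-X_jh}^2+n_j\lambda\norm{h}^2\big\}
  =\lambda\,e^T(X_jX_j^T/n_j+\lambda I)^{-1}e,
  \qquad e=y_j-X_j\theta_0 .
\]
Hence $\hparam_0^P$ is~\eqref{eqn:global} with $w(s)=\lambda/(\lambda+s)$. As
$w\le1$, we may take $b=M+\tau$. With $R=\lambda+2M\tau$,
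\[
  s\,w(s)\ge\frac{\lambda s}{R+s}\ge\frac\lambda R\Big(s-\frac{s^2}{R}\Big)
  \qquad(s\ge0),
\]
so by~\eqref{eqn:tau} we may take $a=\lambda/(2MR)$. Thus $\delta\cp0$, and
Section~\ref{sec:main-proof} applies. \qed

\subsection{Proof of Corollary~\ref{cor:naive}}

The global model has error $-\Delta_i+(\hparam_0^{FA}-\theta_0\opt)$, so
$|\sqrt{B_i}-r_i|\le\delta$ and $V_i\le\delta^2$. The zero collaboration
estimators have error $G\xi_i-\Pi\theta_i\opt$. For them, apply
Lemma~\ref{lem:local} with $u=\theta_i\opt$ and use the closed forms of
Section~\ref{sec:main-proof}. \qed

\end{document}
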